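\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Scl}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

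\title{The Gradient Complexity of Convex Functions with Few Stiff Directions,\\
with Application to Smoothed Finite Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing a maximum of $m$ smooth functions creates fewer than $m$ large Hessian eigenvalues. They can grow without bound as the smoothing parameter decreases, and their eigenvectors change from point to point. This paper determines, up to logarithmic factors, what such eigenvalues cost a method that sees only values and gradients of a convex objective in high dimension.
Suppose that at every point at most $r\ge1$ Hessian eigenvalues exceed $L$ and that a minimizer lies within distance $R$ of the starting point. Put $Q=LR^2/\eps$. A deterministic variable-metric method, which solves a convex subproblem of dimension-independent size at each step, finds an $\eps$-minimizer with $\widetilde O(r+r\sqrt Q)$ evaluations. The bound involves neither the dimension, nor the size of the large eigenvalues, nor any continuity modulus of the Hessian. The Lipschitz constant of the objective enters only through logarithms.
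For hyperbolic or exponential smoothing of $m$ convex components with $L$-Lipschitz gradients, the bound improves to $\widetilde O(m+\sqrt{mQ})$, uniformly in the smoothing parameter and including the value zero.
Lower bounds that match up to logarithms are proved for the first class and for the unsmoothed maximum. They hold for deterministic methods and for randomized methods with bounded queries. In particular, the additive bound $O(r+\sqrt Q)$ of conjugate gradients does not extend from quadratics to general convex functions.
For smooth nonconvex components with gradients bounded near the initial level set, we obtain a stationarity bound that is polylogarithmic in the smoothing parameter.
\end{abstract}

\noindent\textbf{Keywords:} finite minimax problem; hyperbolic smoothing; variable metric; outlying eigenvalues; oracle complexity.

% ============================================================
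\section{Introduction}
\label{sec:intro}
% ============================================================
We start from the finite minimax problem
\begin{equation}
\label{eq:minimax}
\min_{x\in\R^n}f(x),\qquad f(x):=\max_{1\le i\le m}f_i(x),
\end{equation}
in which $m\ge2$, every $\nabla f_i$ is $L$-Lipschitz, and $n$ may be much larger than $m$.

One group of methods works with the nonsmooth function $f$ itself. For general Lipschitz convex functions in high dimension, accuracy $\eps$ requires order $\eps^{-2}$ subgradients~\cite{NY}. Nevertheless, BFGS is observed to converge linearly on many functions of the form~\eqref{eq:minimax}~\cite{LO}. Survey descent~\cite{HL} and normal tangent descent~\cite{DJ} have local linear or nearly linear rates under nondegeneracy assumptions. The bundle-level methods of~\cite{ZS,LZ} have global guarantees for piecewise smooth functions, expressed through the number of smooth pieces.

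A second group replaces $f$ by a smooth approximation with a parameter $\tau>0$, usually exponential~\cite{Nes05} or hyperbolic~\cite{Bag}. The approximation has curvature of order $1/\tau$, so the standard bounds for gradient methods grow polynomially in $1/\tau$. Better bounds are known when the method has access to the individual components or to their multipliers. For convex components, Nesterov's minimax method attains the accelerated rate using all $m$ component gradients at each step~\cite[Section~2.3]{Nes18}. Cutting planes in the space of multipliers are used in~\cite{Xu} and by Fomin and Gasnikov~\cite{FG}. The latter obtain $O((m+\sqrt{m\kappa})\log(1/\eps))$ primal gradient calls at condition number $\kappa$, treating centers of gravity as computable. For linear components, $\widetilde O(\eps^{-2/3})$ matrix--vector products suffice~\cite{KOS}.

Our work is prompted by the preconditioned L-BFGS method of Zhao~\cite{Zhao}. That paper splits the Hessian of the hyperbolic smoothing into two parts:
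\begin{equation}
\label{eq:split}
\text{a bounded matrix inherited from the $f_i$}\quad+\quad
\text{$m$ rank-one matrices of size up to order $1/\tau$}.
\end{equation}
It builds a preconditioner for the second part from the full Jacobian. Its convergence constants still depend on $\tau$, and it points out that its analysis gives no uniform estimate. The decomposition suggests a question that makes sense without any reference to components.
\begin{quote}
\emph{If the Hessian has only a few large eigenvalues at each point, can their effect be removed using gradients of the objective alone, and at what cost?}
\end{quote}

For convex quadratics the answer is classical. Conjugate gradients spends one extra step on each large eigenvalue, whatever its size~\cite{AL}. Extensions to nonquadratic functions, such as~\cite{LZXYF}, use a Lipschitz constant of the Hessian. For a smoothed maximum that constant is of order $\tau^{-2}$, and the Hessian at one point says little about the Hessian at a distance much larger than $\tau$.

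We answer the question for convex functions without any assumption on how the Hessian varies. Table~\ref{tab:main} summarizes the answer. There, $R$ bounds the distance from the starting point to a minimizer.

\begin{table}[ht]
\centering
\caption{Value-and-gradient evaluations needed for accuracy $\eps$ in high dimension, with $Q=LR^2/\eps$. The tilde hides powers of logarithms of $r$, $m$, $Q$ and $GR/\eps$, where $G$ is a Lipschitz constant of the objective. The lower bounds require $(GR/\eps)^2$ to be at least of the order displayed, and the one in the second row is attained by the unsmoothed maximum.}
\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
Class of convex objectives & Evaluations & Source\\
\midrule
Quadratics with at most $r$ eigenvalues above $L$ & $O(r+\sqrt Q)$ & classical\\
Maxima of $m$ components, and their smoothings & $\widetilde\Theta(m+\sqrt{mQ})$ & Cor.~\ref{cor:minimax}, Thm.~\ref{thm:lower-max}\\
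At most $r$ eigenvalues above $L$ at each point & $\widetilde\Theta(r+r\sqrt Q)$ & Thms.~\ref{thm:main}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

The paper makes four contributions.
\begin{enumerate}[label=(\arabic*)]
\item The pointwise eigenvalue condition is shown to have a nonlocal consequence. Around every point and at every scale, a convex function satisfying it grows at most quadratically, with constant $O(rL)$, along a single subspace of codimension $O(r)$ (Theorem~\ref{thm:structure}).
\item A variable-metric cutting-plane method exploits this subspace without knowing it. It stores $\widetilde O(r)$ vectors and needs $\widetilde O(r+r\sqrt Q)$ evaluations, or $\widetilde O(r+r\sqrt{L/\mu})$ under $\mu$-strong convexity (Theorem~\ref{thm:main}). To our knowledge, no bound better than that of the subgradient method was known for this class without dependence on the dimension or on the large eigenvalues. The result also covers convex problems~\eqref{eq:minimax} with any number of components, provided that at most $r+1$ are active at each point.
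\item For smoothings of $m$ convex components, the same method needs $\widetilde O(m+\sqrt{mQ})$ evaluations, with no dependence on $\tau$ (Corollary~\ref{cor:minimax}). This has the form of the bound in~\cite{FG}, but no access to components or multipliers is needed. For nonconvex components whose gradients are bounded near the initial level set, the cost of a given stationarity tolerance grows at most like $\log^2(1/\tau)$ (Corollary~\ref{cor:nonconvex}).
\item A family of $C^\infty$ convex functions shows that the product $r\sqrt Q$ is necessary up to one logarithm (Theorem~\ref{thm:lower}). Hence no quasi-Newton or nonlinear conjugate gradient method can treat large eigenvalues additively on all convex functions. Randomization with bounded queries does not change this.
\end{enumerate}

All bounds count evaluations. The method takes the problem constants as input and solves its convex subproblems exactly. It is not an L-BFGS method, and we claim no uniform bound for the algorithms of~\cite{Zhao}.

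Section~\ref{sec:prelim} collects notation and two known results. Section~\ref{sec:classes} defines the function classes, and Section~\ref{sec:structure} proves the structure theorem. The metric is constructed in Section~\ref{sec:metric} and the algorithms in Section~\ref{sec:algorithms}. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists open questions.

% ============================================================
\section{Preliminaries}
\label{sec:prelim}
% ============================================================
Norms are Euclidean or spectral unless marked otherwise, and $B(x,R)$ is a closed ball. For $H\succ0$ we put $\norm g_H=(g^THg)^{1/2}$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\sigma_{\min}(A)=\min_{\norm a=1}\norm{Aa}$. The unit simplex in $\R^m$ is $\Delta_m$, and $\one$ is the vector of ones. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz on $\R^n$. The constants implied by $O(\cdot)$ are absolute.

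An \emph{evaluation} of $\psi:\R^n\to\R$ at $x$ returns $\psi(x)$ and one element of the Clarke subdifferential $\partial\psi(x)$. An \emph{$\eps$-minimizer} is a point with $\psi(x)\le\inf\psi+\eps$.

For convex $\psi$ and $\delta>0$, let
\[
\partial_\delta\psi(x):=\{g:\ \psi(x+d)\ge\psi(x)+\ip gd-\delta\ \text{ for all }d\}.
\]

\begin{proposition}[{\cite[Chapter~XI]{HUL}}]
\label{prop:support}
If $\psi:\R^n\to\R$ is convex, then $\partial_\delta\psi(x)$ is nonempty, convex and compact, and
\[
\max_{g\in\partial_\delta\psi(x)}\ip gu=\inf_{t>0}\frac{\psi(x+tu)-\psi(x)+\delta}{t}.
\]
\end{proposition}

The second result is the restricted invertibility theorem of Bourgain and Tzafriri, in the form proved by Spielman and Srivastava, with their parameter set to $1/2$.

\begin{proposition}[{\cite{SS}}]
\label{prop:RI}
Let $A\ne0$ be a matrix with $q$ columns. There is a submatrix $A'$, consisting of at least $\lfloor\norm A_F^2/(4\norm A^2)\rfloor$ columns of $A$, such that
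$\sigma_{\min}(A')^2\ge\norm A_F^2/(4q)$.
\end{proposition}

% ============================================================
\section{Smoothing and Stiff Directions}
\label{sec:classes}
% ============================================================
This section states the eigenvalue condition in a form that also applies to nonsmooth functions, and verifies it for finite minimax problems.

\begin{definition}[Few stiff directions]
\label{def:stiff}
Let $r\ge1$ and $L>0$. A continuous function $\psi:\R^n\to\R$ belongs to $\Scl(r,L)$ if there are no $x,g\in\R^n$, $L'>L$ and subspace $E$ of dimension $r+1$ such that
\[
E\ni d\longmapsto\psi(x+d)-\ip gd-\tfrac{L'}2\norm d^2
\]
has a local minimum at $d=0$.
\end{definition}

\begin{definition}[Flatness]
\label{def:flat}
Let $k\ge1$ and $M>0$. The function $\psi$ is \emph{$(k,M)$-flat at $x$} if for every $\sigma>0$ there is a subspace $U$ of codimension at most $k$ such that
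\[
\psi(x+u)\le\psi(x)+\tfrac M2\sigma^2\qquad\text{for all }u\in U\text{ with }\norm u\le\sigma.
\]
It is \emph{$(k,M)$-flat} if this holds at every $x$.
\end{definition}

The first property is infinitesimal, whereas the second concerns discs of every radius. Adding $\frac\lambda2\norm{\cdot-y}^2$ with $\lambda\ge0$ maps $\Scl(r,L)$ into $\Scl(r,L+\lambda)$. It turns a $(k,M)$-flat function into a $(k+1,M+\lambda)$-flat one, as is seen by intersecting $U$ with $(x-y)^\perp$.

An \emph{aggregator} is a convex function $h:\R^m\to\R$ that is nondecreasing in each coordinate and satisfies $h(v+c\one)=h(v)+c$. These properties imply $|h(v)-h(v')|\le\norm{v-v'}_\infty$. Examples are the maximum and $\tau\log\sum_ie^{v_i/\tau}$.

Hyperbolic smoothing is another example. The function used in~\cite{Bag,Zhao} is
\[
\Phi_\tau(x,t)=t+\sum_{i=1}^m\phi_\tau(f_i(x)-t),\qquad
\phi_\tau(v)=\frac{v+\sqrt{v^2+\tau^2}}2=\max_{0\le a\le1}\bigl\{av+\tau\sqrt{a(1-a)}\bigr\}.
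\]
Minimizing over the scalar $t$ and using Lagrangian duality gives
\begin{equation}
\label{eq:hyp}
\varphi_\tau(x):=\min_t\Phi_\tau(x,t)=h_\tau(f_1(x),\dots,f_m(x)),\qquad
h_\tau(v)=\max_{a\in\Delta_m}\Bigl\{\ip av+\tau\sum_i\sqrt{a_i(1-a_i)}\Bigr\}.
\end{equation}
Thus $h_\tau$ is an aggregator, $\varphi_0=f$, and $f\le\varphi_\tau\le f+\tau\sqrt{m-1}$. For $\tau>0$ the maximand in~\eqref{eq:hyp} is $2\tau$-strongly concave, so $\nabla h_\tau$ is $1/(2\tau)$-Lipschitz. One evaluation of $\varphi_\tau$ requires the component values and a single weighted gradient $\sum_ia_i\nabla f_i(x)$.

\begin{proposition}
\label{prop:examples}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For $r<n$, a $C^2$ function belongs to $\Scl(r,L)$ if and only if $\lambda_{r+1}(\nabla^2\psi(x))\le L$ for all $x$.
\item A finite maximum of $L$-smooth functions, at most $r+1$ of which are active at each point, belongs to $\Scl(r,L)$.
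\item Let $h$ be an aggregator, let $f_1,\dots,f_m$ be $L$-smooth, and let $\psi=h(f_1,\dots,f_m)$. Then $\psi\in\Scl(m-1,L)$ and $\psi$ is $(m,L)$-flat. If every $f_i-\frac\mu2\norm\cdot^2$ is convex for some $\mu\in\R$, then so is $\psi-\frac\mu2\norm\cdot^2$. If every $f_i$ is $G$-Lipschitz on a set, then so is $\psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from the second-order optimality conditions and the Courant--Fischer theorem.

For (ii), fix $x$ and a subspace $E$ of dimension $r+1$. Equality of the numbers $\ip{\nabla f_i(x)}d$ over the active indices imposes at most $r$ linear conditions, so it holds for some unit vector $d\in E$. For small $t$ this gives
\[
\psi(x+td)+\psi(x-td)-2\psi(x)\le Lt^2 .
\]
A local minimum as in Definition~\ref{def:stiff} would make the left side at least $L't^2$.

The same argument, with all $m$ indices and the properties of $h$, proves the first claim of (iii). If $u$ is orthogonal to all $\nabla f_i(x)$, then $f_i(x+u)\le f_i(x)+\frac L2\norm u^2$ for all $i$, which proves flatness. The convexity claim follows from
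$\psi-\frac\mu2\norm\cdot^2=h\bigl((f_i-\frac\mu2\norm\cdot^2)_i\bigr)$. The last claim follows from the Lipschitz property of $h$.
\end{proof}

% ============================================================
\section{From Pointwise Eigenvalue Bounds to Flat Subspaces}
\label{sec:structure}
% ============================================================
In Proposition~\ref{prop:examples}(iii) the components supply the flat subspace. A general member of $\Scl(r,L)$ has no components, and its stiff directions over a small ball may span $\R^n$. Convexity still forces a flat subspace to exist.

\begin{theorem}
\label{thm:structure}
Every convex $\psi\in\Scl(r,L)$ is $\bigl(16(r+1),\,64(r+1)L\bigr)$-flat.
\end{theorem}

We first use a maximum principle to show that $\partial_\delta\psi(x)$ contains no large well-conditioned family of vectors. We then pass to a subspace using restricted invertibility and the optimal design argument of Kiefer and Wolfowitz~\cite{KW}. Enclosing ellipsoids and restricted invertibility were combined in a similar way in~\cite{NTZ}.

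In the next two lemmas, $\psi\in\Scl(r,L)$ is convex, $x$ and $\delta>0$ are fixed, and
\[
s:=r+1,\qquad C:=\partial_\delta\psi(x),\qquad \nu:=2L\delta .
\]

\begin{lemma}
\label{lem:maxprinciple}
Every matrix $A$ with $2s$ columns, all taken from $C$, satisfies $\sigma_{\min}(A)^2\le2s\nu$.
\end{lemma}

\begin{proof}
Suppose not, and put $\rho=\sigma_{\min}(A)/\sqrt{2s}$, so that $\rho^2>2L\delta$. The vectors
\[
d=A(A^TA)^{-1}\begin{pmatrix}a\\-a\end{pmatrix},\qquad a\in\R^s,
\]
form a subspace $E$ of dimension $s$. For such a vector, $\norm d\le\sqrt2\norm a/\sigma_{\min}(A)$. The largest entry of $A^Td$ is $\norm a_\infty\ge\norm a/\sqrt s\ge\rho\norm d$. The columns of $A$ lie in $C$, so
\[
\psi(x+d)\ge\psi(x)+\rho\norm d-\delta\qquad(d\in E).
\]
Choose $L'$ with $L<L'<\rho^2/(2\delta)$. Consider $w(d)=\psi(x+d)-\psi(x)-\frac{L'}2\norm d^2$ on the ball of radius $\rho/L'$ in $E$. On the boundary, $w\ge\rho^2/(2L')-\delta>0=w(0)$. Hence $w$ has an interior minimizer $d_0$. This contradicts Definition~\ref{def:stiff} at the point $x+d_0$, with $g=L'd_0$.
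\end{proof}

\begin{lemma}
\label{lem:width}
There is a subspace $U_0$ of codimension less than $16s$ whose orthogonal projector $P$ satisfies $\norm{Pg}^2\le16s\nu$ for all $g\in C$.
\end{lemma}

\begin{proof}
The set $\mathcal M=\co\{gg^T:g\in C\}$ is compact. We claim that
\begin{equation}
\label{eq:effdim}
D(\Sigma):=\tr\bigl(\Sigma(\Sigma+\nu I)^{-1}\bigr)\le8s\qquad(\Sigma\in\mathcal M).
\end{equation}
By continuity it suffices to consider $\Sigma=q^{-1}AA^T$, where $A$ has $q$ columns from $C$, with repetitions allowed. Put $\widehat A=\sqrt\nu\,(\Sigma+\nu I)^{-1/2}A$. Then
\[
\|\widehat A\|^2\le q\nu,\qquad \|\widehat A\|_F^2=q\nu D(\Sigma).
\]
If $D(\Sigma)>8s$, Proposition~\ref{prop:RI} yields $2s$ columns of $\widehat A$ with $\sigma_{\min}^2\ge\nu D(\Sigma)/4>2s\nu$. The matrix $\sqrt\nu\,(\Sigma+\nu I)^{-1/2}$ has norm at most one, so the corresponding columns of $A$ satisfy the same inequality. This contradicts Lemma~\ref{lem:maxprinciple} and proves~\eqref{eq:effdim}.

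Now let $\Sigma$ maximize $\log\det(\Sigma+\nu I)$ over $\mathcal M$. For $g\in C$ the derivative in the direction $gg^T-\Sigma$ is nonpositive, that is,
\[
g^T(\Sigma+\nu I)^{-1}g\le D(\Sigma)\le8s .
\]
Let $U_0$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $\nu$. Each remaining eigenvalue contributes more than $1/2$ to $D(\Sigma)$, so there are fewer than $16s$ of them. Finally, $\norm{Pg}^2/(2\nu)\le g^T(\Sigma+\nu I)^{-1}g\le8s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Given $x$ and $\sigma$, take $\delta=32sL\sigma^2$. Then $16s\nu=\delta^2/\sigma^2$. Choose $g_0\in\partial\psi(x)$ and put $U=U_0\cap g_0^\perp$, which has codimension at most $16s$.

Let $u\in U$ with $\norm u<\sigma$. Lemma~\ref{lem:width} gives $\max_{g\in C}\ip gu<\delta$. By Proposition~\ref{prop:support}, there is $t>0$ with
\[
\psi(x+tu)-\psi(x)<(t-1)\delta .
\]
The left side is nonnegative because $u\perp g_0$, so $t>1$. Convexity then gives $\psi(x+u)-\psi(x)<\delta=\frac12(64sL)\sigma^2$. The case $\norm u=\sigma$ follows by continuity.
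\end{proof}

% ============================================================
\section{A Variable Metric Built from Cuts}
\label{sec:metric}
% ============================================================
A sublevel set of a flat function contains an ellipsoid that is thin in at most $k$ directions. This section gives a cutting-plane method that pays a logarithm for each thin direction and has no cost proportional to $n$.

Fix a center $x_0$ and a scale $\sigma>0$. A pair $(x,H)$ with $H\succ0$ describes the ellipsoid $x+\sigma H^{1/2}B(0,1)$. We assign it the potential
\begin{equation}
\label{eq:potential}
\Psi(x,H):=\frac{\norm{x-x_0}^2}{\sigma^2}+\tr H-\log\det H-n\ \ge\ 0 .
\end{equation}
Suppose that nonzero subgradients $g_i$ have been obtained at $x_0,\dots,x_{j-1}$. The next pair is
\begin{equation}
\label{eq:subproblem}
(x_j,H_j):=\operatorname*{arg\,min}_{x,\ H\succ0}\bigl\{\Psi(x,H):\ \ip{g_i}{x-x_i}+\sigma\norm{g_i}_H\le0\ \text{ for }0\le i<j\bigr\}.
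\end{equation}
The constraints say that the ellipsoid lies in every half-space $\{y:\ip{g_i}{y-x_i}\le0\}$. For $j=0$ the solution is $(x_0,I)$.

Keeping only the term $-\log\det H$ gives the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh~\cite{TKE}, whose iteration bound is proportional to $n$. The function $\tr H-\log\det H$ is the potential used to analyze and to characterize BFGS~\cite{BN,Fle}. The same objective, with one such constraint at a time, appears in confidence-weighted learning~\cite{CDP}.

Each cut passes through an interior point of the previous polyhedron, so~\eqref{eq:subproblem} is always strictly feasible. In the variables $(x,H^{1/2})$ it is a convex program whose objective is strictly convex and has compact sublevel sets. Its solution therefore exists and is unique. The Karush--Kuhn--Tucker conditions give
\begin{equation}
\label{eq:kkt}
x_j\in x_0+\operatorname{span}\{g_i:i<j\},\qquad H_j^{-1}=I+\sum_{i<j}w_ig_ig_i^T,\quad w_i\ge0 .
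\end{equation}
Consequently~\eqref{eq:subproblem} can be solved in a space of dimension at most $j$. The metric in~\eqref{eq:kkt} has the same shape as the preconditioner of~\cite{Zhao}, with observed gradients in place of the rows of the Jacobian.

\begin{lemma}[Progress of one cut]
\label{lem:progress}
If $g_j\ne0$, then $\Psi(x_{j+1},H_{j+1})-\Psi(x_j,H_j)\ge2\log\frac98>\frac15$.
\end{lemma}

\begin{proof}
Write $(x,H)$ and $(x',H')$ for the two pairs, and $\Psi$ and $\Psi'$ for their potentials. Put $v=x'-x$ and $\bar x=(x+x')/2$. By simultaneous diagonalization, $H=YY^T$ and $H'=YD^2Y^T$ with $D=\diag(d_1,\dots,d_n)\succ0$. Let $K=YDY^T$. Then
\[
K\preceq\tfrac12(H+H'),\qquad
\log\det K=\tfrac12(\log\det H+\log\det H'),\qquad
g^TKg\le\norm g_H\norm g_{H'}\quad\text{for all }g.
\]
Consider the two matrices
\[
K_1=K+\frac{vv^T}{4\sigma^2},\qquad K_2=\frac{H+2K+H'}4 .
\]
For $i<j$, let $a=\ip{g_i}{x_i-x}$ and $a'=\ip{g_i}{x_i-x'}$. Then $a\ge\sigma\norm{g_i}_H$ and $a'\ge\sigma\norm{g_i}_{H'}$. Hence
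\[
\sigma^2g_i^TK_1g_i\le aa'+\frac{(a-a')^2}4=\Bigl(\frac{a+a'}2\Bigr)^2,
\qquad
\sigma^2g_i^TK_2g_i\le\Bigl(\frac{a+a'}2\Bigr)^2 .
\]
So $(\bar x,K_1)$ and $(\bar x,K_2)$ are feasible for the problem that defines $(x,H)$, and both have potential at least $\Psi$.

The quantity $\norm{\bar x-x_0}^2+\norm v^2/4$ is the average of $\norm{x-x_0}^2$ and $\norm{x'-x_0}^2$. Together with the properties of $K$, this gives
\begin{align*}
\Psi\le\Psi(\bar x,K_1)&\le\frac{\Psi+\Psi'}2-\log\Bigl(1+\frac{v^TK^{-1}v}{4\sigma^2}\Bigr),\\
\Psi\le\Psi(\bar x,K_2)&\le\frac{\Psi+\Psi'}2-\sum_{l=1}^n\log\frac{(1+d_l)^2}{4d_l}.
\end{align*}
Let $t=\norm{g_j}_{H'}/\norm{g_j}_H$. The new constraint gives $|\ip{g_j}v|\ge\sigma\norm{g_j}_{H'}$, and therefore
\[
v^TK^{-1}v\ge\frac{\ip{g_j}v^2}{g_j^TKg_j}\ge\sigma^2t .
\]
If $t\ge1/2$, the inequality for $K_1$ proves the lemma. If $t<1/2$, then some $d_l<1/2$. The corresponding term of the sum is at least $\log\frac98$ and the other terms are nonnegative, so the inequality for $K_2$ proves it.
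\end{proof}

\begin{proposition}
\label{prop:count}
Let $\psi$ be convex and $\ell\ge0$. Suppose that $\{\psi\le c\}$ contains an ellipsoid centered at $x^*$ whose semiaxes equal $\sigma$ along a subspace $U$ of codimension at most $k$ and equal $\sigma e^{-\ell}$ along $U^\perp$. If
\[
T>5\bigl(\norm{x^*-x_0}^2/\sigma^2+2k\ell\bigr),
\]
then the iteration~\eqref{eq:subproblem} finds a point with $\psi\le c$ within $T$ evaluations.
\end{proposition}

\begin{proof}
Otherwise $g_0,\dots,g_{T-1}$ are nonzero and each of their half-spaces contains $\{\psi\le c\}$. The given ellipsoid is then feasible in~\eqref{eq:subproblem} for $j=T$. Its potential is at most $\norm{x^*-x_0}^2/\sigma^2+2k\ell$. But $\Psi(x_T,H_T)\ge T/5$ by Lemma~\ref{lem:progress}, a contradiction.
\end{proof}

% ============================================================
\section{Restarted and Accelerated Algorithms}
\label{sec:algorithms}
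% ============================================================
For a strongly convex function, we run the iteration of Section~\ref{sec:metric} in stages. Each stage halves a bound on the distance to the minimizer and then discards its cuts. Algorithm~\ref{alg:inner} records this procedure.

\begin{algorithm}[ht]
\caption{$\textsc{Solve}(F,x;\,\mu,k,M,G,\varrho,\xi)$}
\label{alg:inner}
\begin{algorithmic}[1]
\State $T\gets1+\lfloor80M/\mu+10k\log(4G/(\mu\xi))\rfloor$
\While{$\varrho>\xi$}
\State Run~\eqref{eq:subproblem} on $F$ for $T$ evaluations, with center $x$ and $\sigma=\frac\varrho4\sqrt{\mu/M}$
\State If a zero subgradient occurs during this run, \Return the point where it occurs
\State $x\gets$ the evaluated point with the least value of $F$; \quad $\varrho\gets\varrho/2$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:inner}
Let $F$ be $\mu$-strongly convex with minimizer $p$, and $(k,M)$-flat at $p$ with $M\ge\mu$. Suppose that $\norm{x-p}\le\varrho$, that $0<\xi<\varrho$, and that
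\[
F(y)-F(p)\le G\norm{y-p}\qquad\text{for }y\in B(p,\varrho/2).
\]
Then Algorithm~\ref{alg:inner} uses at most $T\lceil\log_2(\varrho/\xi)\rceil$ evaluations. Its output $\hat x$ satisfies $F(\hat x)-F(p)\le\frac\mu2\xi^2$, and hence $\norm{\hat x-p}\le\xi$.
\end{lemma}

\begin{proof}
Strong convexity and the growth bound imply $G\ge\mu\varrho/4$. Consider a stage with current radius $\varrho'\in(\xi,\varrho]$, and assume inductively that its center lies within $\varrho'$ of $p$. Put
\[
\delta=\mu\varrho'^2/8,\qquad\sigma'=\min\{\sigma,\delta/(2G)\}.
\]
Then $M\sigma^2=\delta/2$ and $2\sigma'\le\varrho/2$. Let $U$ be the subspace of Definition~\ref{def:flat} at $p$ for the radius $2\sigma$. If $u\in U$, $\norm u\le\sigma$ and $\norm w\le\sigma'$, then
\[
F(p+u+w)\le\tfrac12F(p+2u)+\tfrac12F(p+2w)\le F(p)+M\sigma^2+G\sigma'\le F(p)+\delta .
\]
Moreover, $\varrho'^2/\sigma^2=16M/\mu$. Since $\sigma\le\varrho'/4$, we also have $\sigma/\sigma'\le4G/(\mu\xi)$. By Proposition~\ref{prop:count}, the stage finds a point with $F-F(p)\le\delta=\frac\mu2(\varrho'/2)^2$. That point lies within $\varrho'/2$ of $p$, which continues the induction. In the last stage $\varrho'/2\le\xi$.
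\end{proof}

The cost of a stage is the sum of a condition number and a codimension term. We balance the two by an accelerated proximal point method, following~\cite{Gul,LMH}. The outer recursion in Algorithm~\ref{alg:outer} is the projected scheme of~\cite{AT}, applied to the Moreau envelope. It uses
\begin{equation}
\label{eq:Lambda}
\Lambda:=\log\Bigl(e+\frac{GR+MR^2}\eps\Bigr)
\end{equation}
and the weights defined by $\theta_0=1$ and $(1-\theta_j)/\theta_j^2=1/\theta_{j-1}^2$, $\theta_j>0$. They satisfy $\theta_j\le2/(j+2)$. We write $\Pi$ for the projection onto $B(x_0,R)$.

\begin{algorithm}[ht]
\caption{Accelerated variable-metric method}
\label{alg:outer}
\begin{algorithmic}[1]
\Require $\psi$, $x_0$, and the constants $k,M,G,R,\eps$
\State $\lambda\gets\max\{M/(k\Lambda),\,\eps/R^2\}$; \quad $J\gets\lceil3\sqrt{\lambda R^2/\eps}\,\rceil$; \quad $\xi\gets\eps/(6\lambda R)$; \quad $z_0\gets x_0$
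\State Define $\widetilde p(y):=\textsc{Solve}\bigl(\psi+\frac\lambda2\norm{\cdot-y}^2,\,y;\ \lambda,\,k+1,\,M+\lambda,\,G+3\lambda R,\,2R,\,\xi\bigr)$
\For{$j=0,\dots,J-1$}
\State $y_j\gets(1-\theta_j)x_j+\theta_jz_j$
\State $z_{j+1}\gets\Pi\bigl(z_j-(y_j-\widetilde p(y_j))/\theta_j\bigr)$
\State $x_{j+1}\gets(1-\theta_j)x_j+\theta_jz_{j+1}$
\EndFor
\State \Return $\widetilde p(x_J)$
\end{algorithmic}
\end{algorithm}

% ============================================================
\section{Convergence Properties}
\label{sec:upper}
% ============================================================
\subsection{Convex objectives}

\begin{assumption}
\label{ass:convex}
The function $\psi:\R^n\to\R$ is convex, has a minimizer $x^*\in B(x_0,R)$, and is $G$-Lipschitz on $B(x^*,3R)$.
\end{assumption}

\begin{theorem}[Flat functions]
\label{thm:flat}
Let $\psi$ be $(k,M)$-flat and satisfy Assumption~\ref{ass:convex}. Algorithm~\ref{alg:outer} stores $O(k\Lambda)$ cuts at a time and returns an $\eps$-minimizer after
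\begin{equation}
\label{eq:flat-bound}
O\bigl(k\Lambda+\Lambda^{3/2}\sqrt{kMR^2/\eps}\,\bigr)
\end{equation}
evaluations. If $\psi$ is also $\mu$-strongly convex, a restarted version needs
\begin{equation}
\label{eq:flat-strong}
O\Bigl(\bigl(k\Lambda+\Lambda^{3/2}\sqrt{kM/\mu}\,\bigr)\log(e+\mu R^2/\eps)\Bigr)
\end{equation}
evaluations.
\end{theorem}

\begin{proof}
Let $F_y=\psi+\frac\lambda2\norm{\cdot-y}^2$, with minimizer $p(y)$ and minimum value $\psi_\lambda(y)$. The Moreau envelope $\psi_\lambda$ is convex and $\lambda$-smooth. It satisfies $\nabla\psi_\lambda(y)=\lambda(y-p(y))$ and $\psi_\lambda(x^*)=\psi(x^*)$.

\emph{Inner solves.} All outer points lie in $B(x_0,R)$. The maps $p$ and $I-p$ are nonexpansive, and $p(x^*)=x^*$. So for $y\in B(x_0,R)$ we have $\norm{p(y)-x^*}\le2R$ and $\norm{y-p(y)}\le2R$. It follows that $F_y$ is $(G+3\lambda R)$-Lipschitz on $B(p(y),R)$. It is also $\lambda$-strongly convex and $(k+1,M+\lambda)$-flat, and $\xi\le R/6$. Lemma~\ref{lem:inner} therefore applies, and $\norm{\widetilde p(y)-p(y)}\le\xi$.

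\emph{Accuracy.} Smoothness and convexity of $\psi_\lambda$ give
\[
\psi_\lambda(x_{j+1})\le(1-\theta_j)\psi_\lambda(x_j)+\theta_j\psi(x^*)
+\theta_j\ip{\nabla\psi_\lambda(y_j)}{z_{j+1}-x^*}+\frac{\lambda\theta_j^2}2\norm{z_{j+1}-z_j}^2 .
\]
The projection step uses $\nabla\psi_\lambda(y_j)$ with an error of norm at most $\lambda\xi$. Hence
\[
\ip{\nabla\psi_\lambda(y_j)}{z_{j+1}-x^*}\le\frac{\lambda\theta_j}2\Bigl(\norm{z_j-x^*}^2-\norm{z_{j+1}-x^*}^2-\norm{z_{j+1}-z_j}^2\Bigr)+2\lambda R\xi .
\]
With $D_j=\psi_\lambda(x_j)-\psi(x^*)-2\lambda R\xi$, these inequalities combine to
\[
\frac{D_{j+1}}{\theta_j^2}\le\frac{1-\theta_j}{\theta_j^2}D_j+\frac\lambda2\Bigl(\norm{z_j-x^*}^2-\norm{z_{j+1}-x^*}^2\Bigr).
\]
Summing gives $D_J\le\theta_{J-1}^2\lambda R^2/2\le2\lambda R^2/J^2\le2\eps/9$. The output $\hat x$ satisfies
\[
\psi(\hat x)\le F_{x_J}(\hat x)\le\psi_\lambda(x_J)+\frac{\lambda\xi^2}2\le\psi(x^*)+\frac{2\eps}9+\frac\eps3+\frac\eps{72}<\psi(x^*)+\eps .
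\]

\emph{Cost.} We have $M/\lambda\le k\Lambda$ and $\lambda R^2\le\max\{MR^2,\eps\}$. Every stage of every inner solve therefore has length
\[
T\le1+80\frac{M+\lambda}\lambda+10(k+1)\log\frac{24(GR+3\lambda R^2)}\eps=O(k\Lambda).
\]
There are $J+1$ inner solves, each with at most $\lceil\log_2(12\lambda R^2/\eps)\rceil$ stages. If $\lambda=\eps/R^2$, both numbers are bounded by constants. Otherwise they are $O(\sqrt{MR^2/(k\Lambda\eps)})$ and $O(\Lambda)$. This proves~\eqref{eq:flat-bound}.

\emph{Strong convexity.} For $i=0,1,\dots$, run the algorithm from the previous output with $R_i=2^{-i}R$ and $\eps_i=\max\{\eps,\mu R_i^2/8\}$. Stop after the first run with $\eps_i=\eps$. Every earlier run ends within $R_{i+1}$ of $x^*$, so Assumption~\ref{ass:convex} is preserved. In every run $MR_i^2/\eps_i\le8M/\mu$, and the logarithm~\eqref{eq:Lambda} is at most $\Lambda$. This proves~\eqref{eq:flat-strong}.
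\end{proof}

Combining Theorems~\ref{thm:structure} and~\ref{thm:flat} gives the main upper bound.

\begin{theorem}[Few stiff directions]
\label{thm:main}
Let $\psi\in\Scl(r,L)$ satisfy Assumption~\ref{ass:convex}, and put $\Lambda_r=\log(e+(GR+rLR^2)/\eps)$. With $k=16(r+1)$ and $M=64(r+1)L$, Algorithm~\ref{alg:outer} stores $O(r\Lambda_r)$ cuts at a time and finds an $\eps$-minimizer in
\[
O\bigl(r\Lambda_r+r\Lambda_r^{3/2}\sqrt{LR^2/\eps}\,\bigr)
\]
evaluations. If $\psi$ is $\mu$-strongly convex, then
$O\bigl((r\Lambda_r+r\Lambda_r^{3/2}\sqrt{L/\mu}\,)\log(e+\mu R^2/\eps)\bigr)$ evaluations suffice.
\end{theorem}

By Proposition~\ref{prop:examples}(ii), this applies to a maximum of any finite number of convex $L$-smooth functions of which at most $r+1$ are active at each point. For a bound in terms of the total number of components, Proposition~\ref{prop:examples}(iii) replaces Theorem~\ref{thm:structure} and saves a factor of order $m$ in $M$.

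\begin{corollary}[Uniformity in the smoothing parameter]
\label{cor:minimax}
Let $f_1,\dots,f_m$ be convex and $L$-smooth, let $h$ be any aggregator, and let $\psi=h(f_1,\dots,f_m)$. In particular, $\psi$ may be $\varphi_\tau$ for any $\tau\ge0$. Suppose that $\psi$ has a minimizer $x^*\in B(x_0,R)$ and that $\norm{\nabla f_i}\le G$ on $B(x^*,3R)$ for all $i$. Then an $\eps$-minimizer of $\psi$ is found with
\[
O\bigl(m\Lambda+\Lambda^{3/2}\sqrt{mLR^2/\eps}\,\bigr),\qquad\Lambda=\log\Bigl(e+\frac{GR+LR^2}\eps\Bigr),
\]
evaluations of $\psi$. If every $f_i$ is $\mu$-strongly convex, the bound~\eqref{eq:flat-strong} holds with $k=m$ and $M=L$.
\end{corollary}

In the strongly convex case one can take $R=\max_i\norm{\nabla f_i(x_0)}/\mu$ and $G=(\mu+4L)R$ for every aggregator. No input of the method then depends on $\tau$.

\subsection{Nonconvex objectives}
The components in~\cite{Zhao} may be nonconvex, and each smoothing layer there ends with a test on the gradient norm. We now bound the cost of meeting such a test.

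\begin{theorem}
\label{thm:nonconvex}
Let $\psi\in\Scl(r,L)$, let $\psi+\frac L2\norm\cdot^2$ be convex, and let $\psi(x_0)-\inf\psi\le\Delta$. Put $\varrho=\sqrt{\Delta/L}$. Suppose that $\psi$ is $G$-Lipschitz on $B(y,\varrho)$ whenever $\psi(y)\le\psi(x_0)$. If $0<\eps\le\sqrt{L\Delta}$ and $0<\xi\le\eps/(8L)$, then
\[
O\Bigl(\frac{rL\Delta}{\eps^2}\log^2\Bigl(e+\frac{G+\sqrt{L\Delta}}{L\xi}\Bigr)\Bigr)
\]
evaluations suffice to find a point within distance $\xi$ of some $p$ with $\psi(p)\le\psi(x_0)$ and $\dist(0,\partial\psi(p))\le\eps$.
\end{theorem}

\begin{proof}
Start with $y=x_0$. Given $y$ with $\psi(y)\le\psi(x_0)$, let $F=\psi+L\norm{\cdot-y}^2$. This function is $L$-strongly convex and belongs to $\Scl(r,3L)$. By Theorem~\ref{thm:structure} it is $(16(r+1),192(r+1)L)$-flat. Its minimizer $p$ satisfies $F(p)\le\psi(y)$, so $\psi(p)\le\psi(x_0)$ and $\norm{p-y}\le\varrho$. Also, $F$ is $(G+3L\varrho)$-Lipschitz on $B(p,\varrho/2)$. Lemma~\ref{lem:inner} yields a point $y^+$ with
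\[
F(y^+)\le F(p)+\tfrac L2\xi^2,\qquad\norm{y^+-p}\le\xi,
\]
at a cost of $O(r)$ times the squared logarithm in the statement.

If $\norm{y^+-y}\le3\eps/(8L)$, return $y^+$. In this case $2L(y-p)\in\partial\psi(p)$ has norm at most $\eps$. Otherwise
\[
\psi(y^+)\le\psi(y)+\tfrac L2\xi^2-L\norm{y^+-y}^2\le\psi(y)-\frac{\eps^2}{8L},
\]
and we continue from $y^+$. The second case occurs at most $8L\Delta/\eps^2$ times.
\end{proof}

\begin{corollary}
\label{cor:nonconvex}
Let the $f_i$ be $L$-smooth, let $\tau>0$, and let $\varphi_\tau(x_0)-\inf\varphi_\tau\le\Delta$. Suppose that $\norm{\nabla f_i}\le G$ for all $i$ within distance $\sqrt{\Delta/L}$ of $\{\varphi_\tau\le\varphi_\tau(x_0)\}$. For $0<\eps\le\sqrt{L\Delta}$, a point with $\norm{\nabla\varphi_\tau}\le\eps$ is found with
\[
O\Bigl(\frac{mL\Delta}{\eps^2}\log^2\Bigl(e+\frac{G+\sqrt{L\Delta}}\eps\Bigl(1+\frac{mG^2}{L\tau}\Bigr)\Bigr)\Bigr)
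\]
evaluations of $\varphi_\tau$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:examples}(iii) with $\mu=-L$, Theorem~\ref{thm:nonconvex} applies with $r=m-1$. On the balls in question, the chain rule shows that $\nabla\varphi_\tau$ is Lipschitz with constant $L_\tau=L+mG^2/(2\tau)$. Use the theorem with tolerance $\eps/2$ and $\xi=\eps/(16L_\tau)$.
\end{proof}

% ============================================================
\section{Lower Bounds}
\label{sec:lower}
% ============================================================
Throughout this section, $x_0=0$ and $Q=LR^2/\eps$. A method is \emph{admissible} if it is deterministic, or if it is randomized and its queries and output lie in a ball about the origin whose radius does not depend on $n$. A class of functions \emph{requires $N$ evaluations} if the following holds for every admissible method that makes fewer than $N$ evaluations. For all large $n$, there is a function in the class, with a minimizer in $B(0,R)$, for which the method returns an $\eps$-minimizer with probability less than $1/2$. For a finite maximum, an evaluation returns the gradient of the active component of least index.

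\subsection{Hiding the coordinates}
We use the standard rotation arguments of~\cite{NY,WS} in the following form. Partition $\{1,\dots,N\}$ into ordered chains, and call a set of indices \emph{initial} if it is a union of initial segments of the chains.

\begin{lemma}
\label{lem:hide}
Let $\psi_0:\R^N\to\R$ be convex and attain its minimum, let $g_0$ be a measurable subgradient selection, and let $\alpha,\eps_0>0$. Suppose that for every initial set $S\ne\{1,\dots,N\}$ and every $x$ with $|x_j|\le\alpha$ for all $j\notin S$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\psi_0(x)>\min\psi_0+\eps_0$;
\item $g_0(x)$ is supported in an initial set $S'\supseteq S$ with $|S'|\le|S|+1$.
\end{enumerate}
Consider an admissible method with fewer than $N$ evaluations. For all large $n$, there is $V\in\R^{n\times N}$ with orthonormal columns such that the method finds an $\eps_0$-minimizer of $y\mapsto\psi_0(V^Ty)$ with probability less than $1/2$.
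\end{lemma}

\begin{proof}
Let $y_1,\dots,y_{N-1}$ be the queries and $y_N$ the output. We maintain an initial set $S$ of revealed columns, starting from $S=\varnothing$. Call $y_i$ \emph{good} if $|\ip{v_j}{y_i}|\le\alpha$ for every column $v_j$ not yet revealed. By (b), a good query can be answered by disclosing $V^Ty_i$ and at most one new column. If all the $y_i$ are good, then $|S|<N$ at the end, and the output fails by (a).

For a deterministic method, take $n\ge2N$. Choose each column, when it is revealed, orthogonal to the earlier columns and to all queries so far, including the current one. Choose the remaining columns in the same way after $y_N$ is known. Then every $y_i$ is good.

For a randomized method with $\norm{y_i}\le\varrho$, fix its random seed and draw $V$ uniformly. Make the disclosures above, stopping at the first point that is not good. Let $E_i$ be the span of $y_1,\dots,y_{i-1}$ and the columns revealed before $y_i$ is chosen. Let $w_i$ be the normalized projection of $y_i$ onto $E_i^\perp$, with $w_i=0$ if the projection vanishes or the process has stopped earlier.

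Orthogonal maps that fix $E_i$ pointwise do not change the previous disclosures, and the conditional law of $V$ is invariant under them. Hence $\mathbb E\norm{V^Tw_i}^2\le N/(n-2N)$. Put $\zeta=\min\{1/2,\alpha/(2\varrho)\}$. By Markov's inequality, $\sum_i\norm{V^Tw_i}^2\le\zeta^2$ with probability at least $1-N^2/((n-2N)\zeta^2)$.

On this event, write $y_i=w+v$, with $w$ in the span of $w_1,\dots,w_i$ and $v$ in the span of the revealed columns. The nonzero $w_l$ are orthonormal, so $\norm{V^Tw}\le\zeta\norm w$. It follows that $\norm{y_i}\ge\sqrt{1-\zeta^2}\norm w\ge\norm w/2$. For an unrevealed column, $|\ip{v_j}{y_i}|=|\ip{v_j}w|\le2\zeta\varrho\le\alpha$. So every $y_i$ is good. Averaging over the seed and over $V$ gives the required matrix when $n$ is large.
\end{proof}

Our functions $\psi_0$ will be $1$-Lipschitz and have a minimizer of norm one. We rescale them to
\begin{equation}
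\label{eq:rescale}
\psi(y)=(\eps/\eps_0)\,\psi_0(V^Ty/R).
\end{equation}
A curvature bound $L_0$ for $\psi_0$ then becomes a bound of at most $L$ for $\psi$, provided that $L_0/\eps_0\le Q$.

\subsection{Finite maxima}
The first construction places a copy of the smoothed Nemirovski function~\cite{GN} in each component. See~\cite{LZ} for lower bounds on the class of piecewise smooth functions.

\begin{theorem}
\label{thm:lower-max}
For $m\ge2$, the class of maxima of $m$ convex $L$-smooth functions requires
$\max\{m-1,\frac18\sqrt{(m-1)Q}\}$ evaluations.
\end{theorem}

\begin{proof}
Put
\[
K=\max\Bigl\{1,\Bigl\lfloor\tfrac14\sqrt{Q/(m-1)}\Bigr\rfloor\Bigr\},\qquad N=(m-1)K,\qquad\theta=N^{-1/2},\qquad\gamma=\frac\theta{4K}.
\]
Then $N$ is at least the stated bound. For $v\in\R^K$ let $z_j=v_j-j\gamma$, and define
\[
\omega(v)=\max_{p\in\Delta_K}\Bigl\{\ip pz-\frac\gamma4\norm p^2\Bigr\}.
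\]
This function is convex and $(2/\gamma)$-smooth, and it is affine if $K=1$. It satisfies $\max_jz_j-\gamma/4\le\omega(v)\le\max_jz_j$. Its gradient is the maximizer $p$, and $p_j=0$ whenever $z_j\le\max_lz_l-\gamma/2$.

Split $x\in\R^N$ into $m-1$ chains $x^{(i)}\in\R^K$, and let
\[
\psi_0(x)=\max\{\omega(x^{(1)}),\dots,\omega(x^{(m-1)}),-\theta\}.
\]
The minimum value $-\theta$ is attained at the unit vector $-\theta\one$. Take $\alpha=\gamma/4$ and $\eps_0=\theta/2$. If $|v_j|\le\alpha$ for $j\ge l$, then $z_j\le z_l-\gamma/2$ for $j>l$. This gives condition (b) of Lemma~\ref{lem:hide}. If the last coordinate of some chain is at most $\alpha$ in absolute value, then $\psi_0\ge-K\gamma-\gamma/2\ge-3\theta/8$. This gives (a).

If $K=1$, all components are affine. If $K\ge2$, then $(2/\gamma)/\eps_0=16K^2(m-1)\le Q$. In both cases the components of~\eqref{eq:rescale} are $L$-smooth.
\end{proof}

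\subsection{Moving stiff directions}
We now show that the larger bound in Theorem~\ref{thm:main} is necessary on $\Scl(r,L)$.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For $r\ge1$ and $\ell=\log(e+r\sqrt Q)$, the class of convex functions in $\Scl(r,L)$ requires
\[
c\,\bigl(r+r\sqrt Q/\ell\bigr)
\]
evaluations. If $\min\{r,\sqrt Q\}\ge C\ell$, this already holds for the $C^\infty$ convex functions with $\lambda_{r+1}(\nabla^2\psi)\le L$ everywhere.
\end{theorem}

Nemirovski's function $\max_j(x_j-j\gamma)$ reveals one coordinate per query, but it has points where all its pieces are active. Exponential smoothing removes most of the stiff directions at such points, but then a gradient reveals many coordinates at once. Our construction lies between the two. The $k$th piece involves the first $k$ coordinates and gives the last of them an extra weight $W$. As a result, each active piece uses up a fraction $1/W$ of a common budget. After $O(W\log N)$ active pieces the budget is nearly exhausted, and all later pieces have almost the same gradient.

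Fix a convex $C^\infty$ function $\chi:\R\to[0,\infty)$ that vanishes exactly on $(-\infty,-1/2]$ and has $\chi(0)=1$. Let $C_\chi\ge1$ bound $\chi''$ on $[-1/2,0]$. For integers $W\ge2$ and $N\ge W\log(2W)$, put
\[
\gamma=\frac1{4N^{3/2}},\qquad\beta=\frac{W\gamma}4,\qquad\eta=\frac1{2C_\chi N^4}.
\]
For $(x,t)\in\R^N\times\R$, define $u_j=\exp((x_j-j\gamma-t)/\beta)$ and
\[
c_0=-\frac{t+3N\gamma}\beta,\qquad
c_k=\sum_{j<k}u_j+Wu_k-1-k\eta\quad(1\le k\le N),\qquad
\Gamma(x,t)=\sum_{k=0}^N\chi(c_k/\eta).
\]
The function $\Gamma$ is convex and $C^\infty$. For fixed $x$, it tends to infinity as $t\to-\infty$ and vanishes for large $t$. Its $t$-derivative is negative wherever $\Gamma>0$. So the equation $\Gamma(x,t)=1$ has a unique solution $t=\psi_0(x)$. The function $\psi_0$ is $C^\infty$ by the implicit function theorem. It is convex because its epigraph is $\{\Gamma\le1\}$.

\begin{lemma}
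\label{lem:hard}
The function $\psi_0$ is $1$-Lipschitz and has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item It has a minimizer of norm one. If $|x_N|\le\gamma/4$, then $\psi_0(x)>\min\psi_0+1/(4\sqrt N)$.
\item If $|x_j|\le\gamma/4$ for all $j\ge k$, then $\nabla\psi_0(x)$ is supported in $\{1,\dots,k\}$.
\item At every point, at most $C_1W\log N$ eigenvalues of $\nabla^2\psi_0$ exceed $32N^{3/2}/W^2$. Here $C_1\ge2$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Evaluate all quantities at $t=\psi_0(x)$. Since $\Gamma=1$, every $c_k\le0$. Call $k$ \emph{active} if $c_k>-\eta/2$. Write $\chi_k,\chi'_k,\chi''_k$ for the values of $\chi,\chi',\chi''$ at $c_k/\eta$; these vanish unless $k$ is active. For $k\ge1$ put
\[
a_k:=\beta\nabla_xc_k=(u_1,\dots,u_{k-1},Wu_k,0,\dots,0),\qquad
Z:=\chi_0'+\sum_{k\ge1}\chi_k'\norm{a_k}_1 .
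\]
Then $\partial_t\Gamma=-Z/(\beta\eta)$. For active $k\ge1$ we have $\norm{a_k}_1=c_k+1+k\eta\ge1$. Convexity of $\chi$ gives $\chi_k'\ge2\chi_k$. Therefore $Z\ge2$. Implicit differentiation gives
\begin{equation}
\label{eq:hard-gradient}
p:=\nabla\psi_0(x)=\frac1Z\sum_{k\ge1}\chi_k'a_k,\qquad p\ge0,\qquad\norm p_1\le1 .
\end{equation}
This proves the Lipschitz bound. For $v\perp p$, a second differentiation gives
\begin{equation}
\label{eq:hard-hessian}
v^T\nabla^2\psi_0(x)v=\frac1\beta\sum_jp_jv_j^2+\frac1{\beta\eta Z}\sum_{k\ge1}\chi_k''\ip{a_k}v^2 .
\end{equation}

(i) The inequality $c_0\le0$ gives $\psi_0\ge-3N\gamma$. Consider the unit vector $x=-4N\gamma\one$ and $t=-3N\gamma$. There $u_j=e^{-4(N+j)/W}$, so
\[
\sum_{j<k}u_j+Wu_k\le\tfrac54We^{-4N/W}<1 .
\]
Thus $c_0=0$ and $c_k<-\eta$ for $k\ge1$. Hence $\Gamma=1$, and the value $-3N\gamma$ is attained. For general $x$, the inequality $c_N\le0$ gives $Wu_N\le1+N\eta\le2$. So $u_N\le1$, that is, $\psi_0(x)\ge x_N-N\gamma$. If $|x_N|\le\gamma/4$, the gap therefore exceeds $N\gamma=1/(4\sqrt N)$.

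(ii) For $k\le j<N$ we have $u_{j+1}/u_j\le e^{-\gamma/(2\beta)}=e^{-2/W}\le1-1/W$. Hence
\[
c_{j+1}-c_j=Wu_{j+1}-(W-1)u_j-\eta\le-\eta .
\]
No index beyond $k$ is active, and the claim follows from~\eqref{eq:hard-gradient}.

(iii) Define the budget $b_k=1-\sum_{j<k}u_j$. It is decreasing in $k$, with $b_1=1$, and $c_k=Wu_k-b_k-k\eta$. If $k\ge1$ is active, then $Wu_k>b_k$, and so
\[
b_{k+1}\le(1-1/W)\,b_k .
\]
Let $q=\lceil W\log(1/(N\eta))\rceil$. Impose the following linear conditions on a unit vector $v$:
\begin{itemize}
\item $v\perp p$, and $v_j=0$ for the fewer than $W$ indices with $p_j>1/W$;
\item $v\perp a_k$ for the first $q$ active indices $k\ge1$, or for all of them if there are fewer;
\item $v\perp(u_1,\dots,u_{k_0},0,\dots,0)$, if there is a $q$th active index $k_0\ge1$.
\end{itemize}
These conditions define a subspace of codimension at most $W+q+1$, which is at most $C_1W\log N$ for a suitable $C_1$.

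The first term of~\eqref{eq:hard-hessian} is at most $1/(\beta W)$. The second term vanishes if $k_0$ does not exist. If $k_0$ exists, then $b_{k_0+1}\le e^{-q/W}\le N\eta$, and only indices $k>k_0$ contribute. For these,
\[
|\ip{a_k}v|\le\sum_{k_0<j<k}u_j+Wu_k=c_k+b_{k_0+1}+k\eta\le2N\eta .
\]
The second term is therefore at most
\[
\frac{NC_\chi(2N\eta)^2}{2\beta\eta}=\frac1{\beta N}\le\frac1{\beta W}.
\]
Altogether $v^T\nabla^2\psi_0(x)v\le2/(\beta W)=32N^{3/2}/W^2$. The Courant--Fischer theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C=\max\{2C_1,23\}$. Suppose first that $\min\{r,\sqrt Q\}\ge C\ell$, and take
\[
W=\Bigl\lfloor\frac r{C_1\ell}\Bigr\rfloor\ge2,\qquad N=\bigl\lfloor W\sqrt{Q/128}\bigr\rfloor .
\]
Since $\sqrt{Q/128}\ge2\ell$ and $2W\le r$, we have $N\ge W\ell\ge W\log(2W)$. Since $N\le r\sqrt Q$, we have $C_1W\log N\le r$.

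By Lemma~\ref{lem:hard}(i) and (ii), Lemma~\ref{lem:hide} applies with a single chain, $\alpha=\gamma/4$ and $\eps_0=1/(4\sqrt N)$. With $L_0=32N^{3/2}/W^2$ we have $L_0/\eps_0=128N^2/W^2\le Q$. By Lemma~\ref{lem:hard}(iii), the $C^\infty$ convex function~\eqref{eq:rescale} has at most $r$ Hessian eigenvalues above $L$ at every point. Finally, $N$ is at least a constant multiple of $r\sqrt Q/\ell$, which is at least $r$.

Suppose instead that $\min\{r,\sqrt Q\}<C\ell$. Then $r\sqrt Q/\ell\le C\max\{r,\sqrt Q\}$. The bound follows from Theorem~\ref{thm:lower-max} with $m=r+1$, together with Proposition~\ref{prop:examples}(ii).
\end{proof}

\begin{remark}[Scope of the lower bounds]
An instance constructed above to require $N$ evaluations has $GR/\eps\le4\sqrt N$. On these instances, the logarithms in the upper bounds are therefore logarithms of $r$ or $m$ and of $Q$. The Lipschitz constant cannot be much smaller, because the subgradient method needs only $O((GR/\eps)^2)$ evaluations. Theorem~\ref{thm:lower-max} shows that Corollary~\ref{cor:minimax} is nearly optimal over all aggregators. It makes no assertion about a particular smoothing with $\tau>0$, or about methods that choose their own combinations of component gradients.
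\end{remark}

% ============================================================
\section{Conclusions and Future Work}
\label{sec:conclusion}
% ============================================================
For convex objectives, the Hessian structure~\eqref{eq:split} is by itself enough to remove the ill-conditioning caused by smoothing. It suffices to know that few eigenvalues are large at each point, and a suitable metric can then be learned from gradients of the objective. Up to logarithms, $r$ stiff directions multiply the accelerated complexity by $r$ in the worst case. When they come from $m$ fixed components, the cost is at most a factor $\sqrt m$ and an additive term $m$.

Three questions remain open. The first is whether the convex program~\eqref{eq:subproblem} can be replaced by a closed-form low-rank update, comparable in cost to L-BFGS, without losing these bounds. We have not tested the present method numerically. The second is whether the factor $r$ in the nonconvex bound of Theorem~\ref{thm:nonconvex} is necessary. The third is whether a method that may vary $\tau$, while seeing only values and gradients of $\varphi_\tau$, can improve on Corollary~\ref{cor:minimax}.

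\begin{thebibliography}{99}
\small

\bibitem{AT} A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, \emph{SIAM J. Optim.} 16 (2006), 697--725.

\bibitem{AL} O. Axelsson and G. Lindskog, On the rate of convergence of the preconditio-ned conjugate gradient method, \emph{Numer. Math.} 48 (1986), 499--523.

\bibitem{Bag} A. M. Bagirov, A. Al Nuaimat and N. Sultanova, Hyperbolic smoothing function method for minimax problems, \emph{Optimization} 62 (2013), 759--782.

\bibitem{BN} R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, \emph{SIAM J. Numer. Anal.} 26 (1989), 727--739.

\bibitem{CDP} K. Crammer, M. Dredze and F. Pereira, Exact convex confidence-weighted learning, \emph{Advances in Neural Information Processing Systems} 21, 2008.

\bibitem{DJ} D. Davis and L. Jiang, A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, arXiv:2205.00064.

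\bibitem{Fle} R. Fletcher, A new variational result for quasi-Newton formulae, \emph{SIAM J. Optim.} 1 (1991), 18--21.

\bibitem{FG} I. Fomin and A. V. Gasnikov, Saddle-point problems with a low-dimensional block do not need accurate inner solves, arXiv:2609.32441, 2026.

\bibitem{Gul} O. G\"uler, New proximal point algorithms for convex minimization, \emph{SIAM J. Optim.} 2 (1992), 649--664.

\bibitem{GN} C. Guzm\'an and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, \emph{J. Complexity} 31 (2015), 1--14.

\bibitem{HL} X. Y. Han and A. S. Lewis, Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization, \emph{SIAM J. Optim.} 33 (2023), 36--62.

\bibitem{HUL} J.-B. Hiriart-Urruty and C. Lemar\'echal, \emph{Convex Analysis and Minimization Algorithms II}, Springer, 1993.

\bibitem{KOS} I. Karmarkar, L. O'Carroll and A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347, 2026.

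\bibitem{KW} J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, \emph{Canad. J. Math.} 12 (1960), 363--366.

\bibitem{LO} A. S. Lewis and M. L. Overton, Nonsmooth optimization via quasi-Newton methods, \emph{Math. Program.} 141 (2013), 135--163.

\bibitem{LMH} H. Lin, J. Mairal and Z. Harchaoui, A universal catalyst for first-order optimization, \emph{Advances in Neural Information Processing Systems} 28, 2015.

\bibitem{LZ} Z. Lin and Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization, arXiv:2601.14680, 2026.

\bibitem{LZXYF} Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization, arXiv preprint, 2023.

\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nes05} Yu. Nesterov, Smooth minimization of non-smooth functions, \emph{Math. Program.} 103 (2005), 127--152.

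\bibitem{Nes18} Yu. Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed., Springer, 2018.

\bibitem{NTZ} A. Nikolov, K. Talwar and L. Zhang, The geometry of differential privacy: the sparse and approximate cases, \emph{Proc. 45th ACM Symposium on Theory of Computing}, 2013.

\bibitem{SS} D. A. Spielman and N. Srivastava, An elementary proof of the restricted invertibility theorem, \emph{Israel J. Math.} 190 (2012), 83--91.

\bibitem{TKE} S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh, The method of inscribed ellipsoids, \emph{Soviet Math. Dokl.} 37 (1988), 226--230.

\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, \emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.

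\bibitem{ZS} Z. Zhang and S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces, arXiv preprint, 2025.

\bibitem{Zhao} W. Zhao, Preconditioned hyperbolic smoothing modified L-BFGS algorithms for finite minimax problems, arXiv preprint, August 2026.

\end{thebibliography}

\end{document}
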